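# Optimal multi-disk design centering is asymptotically Apollonian

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the problem of placing $N$ nonoverlapping disks with free radii and maximal total area in a planar container. The container is bounded, has rectifiable boundary and is not a union of disjoint disks. With $\delta=1.30568\ldots$ the dimension of the Apollonian gasket, we show that the least uncovered area is asymptotic to a positive constant times $N^{1-2/\delta}$. When disks are weighted by the $\delta$-th power of their radius, an optimal design is close to an Apollonian packing around all but a vanishing proportion of its disks.

For a container enclosed by three mutually tangent circles, optimal designs converge disk by disk to the greedy packing, and we determine the constant up to a universal factor. We neither evaluate this factor nor prove that the greedy design is optimal for fixed $N$.

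**Key words:** Multi-body design centering, Malfatti problem, Greedy algorithm, Apollonian packing, Submodularity.

## 1 Introduction

**Multi-body design centering.** Stein [15] illustrates design centering by twelve disks of maximal total area in a nonconvex container. His theory concerns local solutions for a single body, and he leaves the multi-body case to future work. We ask what the global solutions of his example look like when there are many disks.

A *container* is a bounded open set $C\subset\mathbb R^2$ whose boundary lies in finitely many rectifiable curves and which has a component that is not a disk. A *packing* is a family of disjoint open disks. We consider

$$DC_N:\qquad W_N(C)=\min\{\,|C\setminus\textstyle\bigcup P|\ :\ P\text{ a packing of at most }N\text{ disks in }C\,\}.$$

**Greedy packings.** The greedy method repeatedly inserts a largest possible disk. A *concave triangle* $T$ is the bounded region between three mutually tangent disks, its *walls*, one of which may be a half-plane. Here the greedy method produces the Apollonian packing of $T$. Its residual set has dimension $\delta\in(1.30,1.31)$, see [17], and a finite positive $\delta$-dimensional Hausdorff measure $H(T)$, see [7, 16]. By [11, 12] the number of its disks with radius at least $r$ is

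$$(c_A+o(1))\,H(T)\,r^{-\delta}\qquad(r\to0),\tag{1}$$

with a universal $c_A>0$.

**Earlier work.** For a straight triangle $DC_3$ is Malfatti's marble problem, solved in [19]. Melissen [8] conjectured that the greedy design is optimal there for every $N$. Two disks in a concave triangle are treated in [1].

For infinite packings, the work of Melzak [9] and Wilker [18] led to the conjecture that no packing of full area has a smaller exponent of convergence than the Apollonian one. Larman [5] proved the lower bound $1.03$ for the residual dimension, see also [6]. A related conjecture on limit sets is stated in [3]. These results do not determine even the order of $W_N$.

**Main results.**

**Theorem 1.** *For every container, $\lim_{N\to\infty}N^{2/\delta-1}W_N(C)$ exists and is positive and finite.*

Call a disk $D$ of a packing *$\eta$-Apollonian* if, after a similarity taking $D$ to the unit disk, the uncovered set is within spherical Hausdorff distance $\eta$ of the residual set of an Apollonian packing.

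**Theorem 2.** *Fix a container and $\eta>0$. For solutions of $DC_N$, the sum of $r^\delta$ over the disks that are not $\eta$-Apollonian is bounded in $N$. The sum over all disks is at least $c\log N$ with some $c>0$.*

**Theorem 3.** *There is a universal $K_*>0$ such that $W_N(T)\sim K_*H(T)^{2/\delta}N^{1-2/\delta}$ for every concave triangle $T$. Let $P_N$ be packings of at most $N$ disks in $T$ with uncovered area $(1+o(1))W_N(T)$. Then every disk of the greedy packing is a limit of disks of $P_N$, and no other disk is such a limit along a subsequence.*

The lower bound in Theorem 1 already gives $\sum r^\delta=\infty$ for every packing of full area in a container, which is the Melzak–Wilker assertion. The existence of the limit and the structure of the solutions need, in addition, a rigidity statement and a comparison between scales.

**The method.** We regard a packing as a family of half-spaces in hyperbolic 3-space and retain, at each point, only the three nearest ones. The ground state of the Apollonian packing turns out to be submodular in these three distances. Transplanted to an arbitrary packing, it becomes a subsolution. The sign mechanism is that of Slepian's lemma [14], and comparing hyperbolic hulls with the Apollonian one is in the spirit of Miyamoto [10].

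Section 2 proves submodularity and Section 3 constructs the subsolution. Section 4 derives the theorems from a penalty problem, and Section 5 contains final remarks. Throughout, $\sigma=\delta-1$ and $\lambda=\delta(2-\delta)$. The symbol $\lesssim$ hides a constant factor.

## 2 First and second order properties of the ground state

**Notation.** Points of $\mathbb H^3$ are $(\zeta,y)$ with $\zeta=(a,b)$ and $y>0$, and $\Delta=y^2(\partial_a^2+\partial_b^2+\partial_y^2)-y\partial_y$. For a disk with center $\zeta_0$ and radius $r$ put

$$s_D=(|\zeta-\zeta_0|^2+y^2-r^2)/(2ry).$$

This is the hyperbolic sine of the signed distance to the hemisphere over $D$, so it makes sense for all disks on the Riemann sphere. We have

$$\Delta s_D=3s_D,\qquad\langle\nabla s_D,\nabla s_{D'}\rangle=s_Ds_{D'}-I(D,D').\tag{2}$$

The inversive distance $I$ satisfies $I(D,D)=-1$. For disjoint disks $I\ge1$, with equality exactly at tangency.

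Consider the Apollonian packing generated by $\{b>1\}$, $\{b<-1\}$ and the unit disks at $(0,0)$ and $(2,0)$. The functions of these four disks are

$$s_1=\frac{1-b}y,\quad s_2=\frac{1+b}y,\quad s_3=\frac{a^2+b^2+y^2-1}{2y},\quad s_4=s_3+\frac{2(1-a)}y .$$

Put $t_i=\frac12\sum_js_j-s_i$, $p_{ij}=s_i+s_j$, $p=p_{12}=2/y$ and $z=t_4=a/y$. Thus $t_i=p_{jk}-z$ for $\{i,j,k\}=\{1,2,3\}$. Let

$$\mathcal T=\{t_1,\dots,t_4\ge0\},\qquad\mathcal C=\mathcal T\cap\{s_1\le s_2\le s_3\le s_4\}.$$

Explicitly, $\mathcal C=\{0\le a\le1,\ b\ge0,\ a^2+(b-1)^2+y^2\ge4\}$. The reflections in the faces of the *chamber* $\mathcal C$ generate a group $\Gamma$ which preserves the packing. It contains all permutations of the $s_i$, and $\mathcal T$ consists of 24 chambers.

Let $\mu$ be $\delta$-dimensional Hausdorff measure on the residual set, and

$$\varphi(\zeta,y)=\int\Big(\frac y{|\zeta-\zeta'|^2+y^2}\Big)^\delta d\mu(\zeta').$$

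We use the following facts from [16], see also [4]. The function $\varphi$ is $\Gamma$-invariant and solves $(\Delta+\lambda)\varphi=0$. The number $\lambda$ is the bottom of the $L^2$-spectrum of $-\Delta$ on $\Gamma\backslash\mathbb H^3$, and it is a simple eigenvalue with eigenfunction $\varphi$. The same integral for another Apollonian packing $A$ gives an isometric copy $\varphi_A$.

**Three variables.** The triple $(s_1,s_2,s_3)$ is a smooth change of the coordinates $(a^2,b,y)$, with $s_1s_2+s_1s_3+s_2s_3=1+z^2$. Since $\varphi$ is even in $a$, we have $\varphi=\Phi(s_1,s_2,s_3)$ with $\Phi$ smooth and symmetric. Subscripts on $\Phi$ denote partial derivatives. With $\mathsf a=a^2$,

$$\partial_3=2y\partial_{\mathsf a},\qquad\partial_{1,2}=-\tfrac y2\big[(b\pm1)\partial_b+y\partial_y-((b\pm1)^2+y^2-\mathsf a)\partial_{\mathsf a}\big].\tag{3}$$

Let $E=\sum_{i\le3} s_i\partial_i=2y^2\partial_{\mathsf a}-y\partial_y$. By (2), $\Delta=E^2+2E+\sum\partial_i^2-2\sum_{i<j}\partial_i\partial_j$. Hence the $k$-th derivatives of $\Phi$ are annihilated by

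$$L_k=\Delta+2kE+k^2+2k+\lambda,\qquad\text{while}\qquad L_kp_{ij}^{-1-k}=-\sigma^2p_{ij}^{-1-k}\quad(i<j\le3).$$

For linear combinations $\alpha,\beta$ of the $s_i$, the field $\alpha\wedge\beta=\alpha\nabla\beta-\beta\nabla\alpha$ is a Killing field and commutes with $\Delta$. The field $N_{ij}=\frac12t_i\wedge t_j$ satisfies $N_{ij}s_i=t_j$ and $N_{ij}s_j=-t_i$, and it annihilates the other two $s_k$. In particular $N_{i4}=z\partial_i$ and $N_{34}=\partial_a$.

**Lemma 1.**

*(i) On $\mathcal C$ we have $\Phi_1\ge\Phi_2\ge\Phi_3\ge0$.*

*(ii) On $\mathcal C\cap\{s_2=s_3\}$ we have $\Phi_{33}\le\Phi_{23}$ and $(p-2z)(\Phi_{33}-\Phi_{23})+\Phi_3\le0$.*

*(iii) On $\mathcal T\cap\{s_3=s_4\}$ we have $\Phi_3=0$ and $(\Phi_{13},\Phi_{23},\Phi_{33})=-\vartheta\,(t_1,t_2,p)$ with some $\vartheta\ge0$.*

*Proof.* Let $\alpha_i=t_i-t_{i+1}$ for $i\le3$ and $\alpha_4=t_4$. Let $\mathcal K$ be the convex cone generated by the $\alpha_i\wedge\alpha_j$ with $i<j$. Let $\pi_k$ average an object with its reflection in $\{\alpha_k=0\}$. Then $\pi_k\alpha_k=0$. For $j\ne k$ we have $\pi_k\alpha_j=\alpha_j+c\alpha_k$, where $c\ge0$ and $c=0$ unless $|j-k|=1$. Since $\pi_k(\alpha\wedge\beta)=\pi_k\alpha\wedge\pi_k\beta$, it follows that $\pi_k\mathcal K\subset\mathcal K$.

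For a function $f$ put $r_i=\langle\nabla\alpha_i,\nabla f\rangle/\alpha_i$, so that $(\alpha_i\wedge\alpha_j)f=\alpha_i\alpha_j(r_j-r_i)$. Let $f_0$ be $\Gamma$-invariant and equal to $\max(s_1,0)$ on $\mathcal C$. It is Lipschitz and lies in $L^2(\mathcal C)$. By (2) it has $r_1\le r_2=r_3=r_4$. Thus $\xi f_0\ge0$ almost everywhere on $\mathcal C$ for all $\xi\in\mathcal K$.

Start a Brownian motion $B$ inside $\mathcal C$ and fold it to a path $\bar B$ in $\mathcal C$. It avoids the edges. So up to time $\tau$ the folded path visits a finite sequence of faces $k_1,\dots,k_n$, where immediate repetitions are not listed. Reflecting $B$ after the start of one of these visits preserves both its law and $\bar B$. Given $\bar B$, the walls are therefore crossed independently with probability $\frac12$, and

$$\mathbb E[(\xi f_0)(B_\tau)\mid\bar B]=((\pi_{k_n}\cdots\pi_{k_1}\xi)f_0)(\bar B_\tau)\ge0 .$$

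The expectations exist because $\xi f_0$ grows at most exponentially. Hence $\xi e^{\tau\Delta}f_0\ge0$ on $\mathcal C$. As $e^{\lambda\tau}e^{\tau\Delta}f_0$ converges in $L^2(\mathcal C)$ to a positive multiple of $\varphi$, we obtain $\xi\varphi\ge0$ on $\mathcal C$.

For $\varphi$ the inequalities $r_1\le\dots\le r_4$ read

$$\frac{\Phi_1-\Phi_2}{s_2-s_1}\ge\frac{\Phi_2-\Phi_3}{s_3-s_2}\ge\frac{\Phi_3}{s_4-s_3}\ge0 .$$

Since $s_4-s_3=p-2z$, this gives (i) and (ii). Moreover $N_{ij}\in\mathcal K$ for $i<j$. By symmetry, $z\Phi_3=N_{34}\varphi$ has the sign of $s_4-s_3$ throughout $\mathcal T$. The $s$-gradient of $p-2z$ is $-(t_1,t_2,p)/z$, and (iii) follows. □

**Fourier expansion.** Put $\rho^2=y^2+(b-b')^2$, where $\zeta'=(a',b')$. Poisson summation gives, up to a positive factor,

$$\varphi=y^\delta\int_{0\le a'\le2}\sum_{j\in\mathbb Z}\cos(\pi ja)\cos(\pi ja')\,c_{|j|}(\rho)\,d\mu,\qquad c_j(\rho)=\int_0^\infty\tau^{\delta-3/2}e^{-\tau\rho^2-\pi^2j^2/4\tau}d\tau .$$

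Here $c_0\propto\rho^{1-2\delta}$, and $c_j(\rho)=j^{2\delta-1}c_1(j\rho)$ for $j\ge1$. A standard integral for the Bessel function $K_{\delta-1/2}$ gives

$$c_1(\rho)\propto e^{-\pi\rho}\rho^{1-2\delta}\int_0^\infty e^{-v}(v^2+2\pi\rho v)^\sigma dv .$$

So $k(\rho)=-\rho c_1'/c_1$ satisfies

$$\pi\rho+\delta\le k(\rho)\le\pi\rho+\delta+\sigma,\qquad\text{and}\qquad c_j(\rho)\le j^\sigma e^{-\pi(j-1)\rho}c_1(\rho).\tag{4}$$

On $\mathcal C$ we have $\rho^2\ge2$ and $\rho\asymp\varrho:=\sqrt{b^2+y^2}$. With (3) this yields

$$\varphi\asymp y^\delta\varrho^{1-2\delta},\quad|\Phi_{12}|\lesssim y^{2+\delta}\varrho^{1-2\delta},\quad y|\Phi_3|+|\Phi_{i3}|\lesssim y^{2+\delta}e^{-\varrho}.\tag{5}$$

These bounds also hold on the images of $\mathcal C$ under $b\mapsto-b$ and $a\mapsto2-a$.

The next lemma is the only step that uses numerical constants.

**Lemma 2.** *For $b=0$, $0\le a\le1$ and $y^2\ge2$ we have $(a\partial_a+y\partial_y+1)\varphi_a\le0$.*

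*Proof.* Put $\theta=\pi a$, $\beta=b'^2$ and $g(\theta)=\int_0^\theta v\sin v\,dv$. Define

$$x_j=y^2k(j\rho)/\rho^2-\delta-2,\qquad w_j(\beta)=jc_j(\rho)\,(x_j\sin j\theta+g(j\theta)).$$

The claim is that $\int\sum_{j\ge1}(-\cos\pi ja')\,w_j\,d\mu\ge0$.

By (4), $x_j>0$ and $w:=w_1\ge0$. In the variable $\rho^2$, $w$ is the Laplace transform of a positive density multiplied by an increasing function of $\tau$. Chebyshev's integral inequality shows that $w$ is decreasing and convex in $\beta$. As $x_1$ decreases too, $w(1)\le e^{-\pi(\sqrt{y^2+1}-\rho)}w(\beta)$.

Let $\beta_0\le0.64$ and $\beta\ge\beta_0$, and put $\rho_0^2=y^2+\beta_0$. From (4) and

$$(y^2/\rho_0^2)(\tfrac23\pi\rho_0+\delta-\tfrac\sigma3)>3.4>\delta+2$$

we get $x_j(\beta)\le j^2x_1(\beta_0)$. Also $|\sin j\theta|\le j\sin\theta$ and $|g(j\theta)|\le j^3g(\theta)$. Since $\sum_{j\ge2}j^{4+\sigma}e^{-\pi\sqrt2(j-2)}<21.3$,

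$$e(\beta):=\sum_{j\ge2}|w_j(\beta)|\le21.3\,e^{-\pi(2\rho-\rho_0)}w(\beta_0).\tag{6}$$

On $\mathcal C$ we have $\varphi_a\ge0$. Take its first sine coefficient at $y=1$ and let $b\to\infty$. This gives $\int(-\cos\pi a')h(b')\,d\mu\ge0$ for $h(b')=\cosh\pi b'/\cosh\pi$. So it suffices to show $\int F\,d\mu\ge0$ for

$$F=(-\cos\pi a')\big(w(\beta)-w(1)h(b')\big)-e(\beta).$$

By symmetry we take $b'\ge0$. The support then lies in three concave triangles:

- $\Lambda_1$, with vertices $(0,1)$, $(1,1)$, $(0.8,0.6)$;
- the mirror image of $\Lambda_1$ in $a'=1$;
- $\Lambda_2$, with vertices $(1,0)$, $(0.8,0.6)$, $(1.2,0.6)$.

The inversion in the circle of radius 2 about $(2,-1)$ lies in $\Gamma$. It maps $\zeta'\in\Lambda_1$ to $\zeta''\in\Lambda_2$, with derivative $4/((2-a')^2+(1+b')^2)\ge\frac12+\frac{a'}4$. Half the $\delta$-th power of this derivative is at least $0.2+0.13a'$. We show that $F(\zeta'')\ge0$ and

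$$F(\zeta')+(0.2+0.13a')F(\zeta'')\ge0,\tag{7}$$

which completes the proof. Write $w''=w(b''^2)$.

On $\Lambda_2$ we have $-\cos\pi a''\ge0.809$ and $h\le0.291$. If $b''\le\frac13$, these bounds improve to $0.983$ and $0.139$. For $y^2\ge3$, (6) gives $e\le0.093w''$. For $y^2\le3$ we have $e\le0.251w''$ and $w(1)\le0.6w''$, and $w(1)\le0.48w''$ if $b''\le\frac13$. In both ranges

$$F(\zeta'')\ge0.41w'',\qquad\text{and}\qquad F(\zeta'')\ge0.66w''\ \text{ if }b''\le\tfrac13 .$$

*Case $a'\le\frac12$.* Then $\beta\ge1-a'^2\ge\frac34$ and $b''+1\le2/(2-a')\le\frac43$. By (6), $e(\beta)\le0.062w''$. Convexity of $w$ and $h$ in $\beta$ gives $w(\beta)-w(1)h(b')\le\frac\pi2(1-\beta)w''$. Moreover $\frac\pi2a'^2\cos\pi a'\le\min(0.281a',0.088)$. Now (7) follows from

$$0.66(0.2+0.13a')-\min(0.281a',0.088)-0.062>0.008 .$$

*Case $a'\ge\frac12$ and $b'\ge0.8$.* Then $F(\zeta')\ge-e(\beta)\ge-0.098w''$, and $0.265\cdot0.41>0.098$.

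*Case $b'\le0.8$.* Then $a'\ge0.6$, $\beta\ge0.36$ and $h\le0.536$. So $F(\zeta')\ge(0.309\cdot0.464-0.171)w(\beta)\ge-0.03w''$, and (7) holds again. □

**Lemma 3.** *Let $\Omega\subset\mathcal T$ be a convex union of chambers. Suppose $L_kf=0$, $h>0$ and $L_kh<0$ on $\Omega$, and $f^+/h\to0$ at infinity. If $f$ is positive somewhere, then $f/h$ attains its maximum, and only on $\partial\Omega$. If $f$ and $h$ are smooth in $(\mathsf a,b,y)$, then every maximizer lies on a facet other than $\{a=0\}$.*

*Proof.* At an interior positive maximum of $g=f/h$ we would get $L_kf\le gL_kh<0$. At $\mathsf a=0$ the operator has no second derivative in $\mathsf a$ and a positive coefficient of $\partial_{\mathsf a}$. As $g_{\mathsf a}\le0$ at a maximum, the same contradiction arises there. □

**Theorem 4.** *On $\mathcal C$ we have $\Phi_{12},\Phi_{13},\Phi_{23}\le0$. On $\mathcal C\cap\{s_3=s_4\}$ we even have $p\Phi_{12}+\vartheta t_1t_2\le0$.*

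*Proof.* Let $X=a\partial_a+(b-1)\partial_b+y\partial_y=p_{13}\partial_3-p\partial_2$. In Steps 1 and 2 we apply Lemma 3 with $k=0$ and $h=\sum_{i<j\le4}1/p_{ij}$. By (5) and symmetry, the growth condition holds for any function that is $\lesssim\varphi$.

*Step 1: $U:=p_{13}\Phi_{33}-p\Phi_{23}+\Phi_3\le0$ on $\mathcal C$.*

The function $zU=\partial_aX\varphi$ solves $L_0f=0$ and is $O(\varphi)$. It vanishes on $a=0$. On $s_3=s_4$ it equals $-\vartheta pz^2$. It is nonpositive on $s_2=s_3$ by Lemma 1(ii), and on $b=0$ by Lemma 2. Lemma 3 gives the claim.

*Step 2: $\Xi:=N_{12}N_{34}\varphi\le0$ on $\mathcal T\cap\{s_1\le s_2,\ s_3\le s_4\}$.*

With $Y=z(t_2\Phi_{13}-t_1\Phi_{23})$ we compute

$$\Xi=Y-\tfrac12(s_2-s_1)\Phi_3,\qquad N_{34}N_{12}\varphi=Y-\tfrac12(s_4-s_3)(\Phi_1-\Phi_2).$$

Where $s_4\ge s_2$, both expressions are at most $Y$ by Lemma 1(i). There $Y=O(\varphi)$ by (5), and $Y=0$ on $t_4=0$. The permutation $(13)(24)$ exchanges the two expressions and the two halves of the domain. Hence $\Xi\lesssim\varphi$, and $\Xi\le0$ on the facets $t_4=0$ and $t_2=0$. On the other two facets $\Xi=0$ by antisymmetry. Lemma 3 applies.

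*Step 3: $V:=p\Phi_{12}-p_{13}\Phi_{13}\le0$ on $\Omega=\mathcal T\cap\{s_2\le s_3,\ s_2\le s_4,\ s_1\le s_4\}$.*

We have $V=-X\Phi_1$, and $X$ commutes with $\Delta$ and $E$. So $L_1V=0$. We use $h=p^{-2}$. The five chambers of $\Omega$ correspond to the orders 1234, 2134, 1243, 2143 and 2314. On the first four, (5) gives $V/h\to0$ directly. On the last, both terms of $V$ involve the third smallest variable and decay exponentially.

On the facet $s_2=s_3$ we have $V=0$. On $s_1=s_4$, Lemma 1(iii) with permuted indices gives $V=-\vartheta z(s_3-s_2)\le0$.

For the facets $s_2=s_4$ and $t_3=0$ we reflect $a\mapsto2-a$. Since $zV=-XN_{14}\varphi$, the value of $zV$ at a point equals the value at its mirror image of

$$\tilde V=-(X-2\partial_a)N_{13}\varphi=t_3(p\Phi_{12}-m\Phi_{13})+t_1(m\Phi_{33}-p\Phi_{23})+m\Phi_3,\qquad m=p_{13}-2z .$$

The mirror image of the facet $s_2=s_4$ is $\mathcal C\cap\{s_2=s_3\}$. There Step 2 and Lemma 1 give

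$$\tilde V=2\Xi+t_1\big[(p-2z)(\Phi_{33}-\Phi_{23})+\Phi_3\big]-z\Phi_3\le0 .$$

A point $(2,b,y)$ of the facet $t_3=0$ has mirror image $(0,b,y)$. At $a=0$ the function $\tilde V-p_{13}\Phi_3$ is even in $b$, and it equals $pV+p_{23}(U-\Phi_3)$. Hence

$$pV(2,b,y)=\tilde V(0,b,y)\le(pV+p_{23}U)(0,|b|,y)\le pV(0,|b|,y).$$

So a positive maximum of $V/h$ on this facet would also be attained at $(0,|b|,y)\in\mathcal C$. That point lies on no facet other than $a=0$ and possibly $s_2=s_3$, where $V=0$. Lemma 3 gives the claim.

*Step 4.* On $\mathcal C\cap\{s_3=s_4\}$, Step 3 gives

$$p\Phi_{12}\le-\vartheta t_1p_{13}\le-\vartheta t_1t_2\le0 .$$

Now consider $\Phi_{12}$ on $\mathcal T\cap\{s_1,s_2,s_3\le s_4\}$, with $k=2$ and $h=\sum_{i<j\le3}p_{ij}^{-3}$. It is nonpositive on $s_3=s_4$ by the last inequality. It is nonpositive on $s_1=s_4$ and $s_2=s_4$ by Lemma 1(iii). By (5) and Lemma 3 it is nonpositive on all six chambers. The symmetry of $\Phi$ yields the assertion. □

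## 3 Reduction to three disks

Let $P$ be a packing on the sphere in which no two disks are complementary. At each point of $\mathbb H^3$ order the values $s_D$, $D\in P$, as $s_{(1)}\le s_{(2)}\le\cdots$. Missing values are $+\infty$. On a compact set only boundedly many $s_D$ lie below a given level. Define

$$\psi_2(s)=2\sqrt{(1+s^2)/3}-s,\qquad\psi_3(s,s')=\frac{1-ss'}{s+s'}+\frac{s+s'}4,$$

$$\hat s_1=\min(s_{(1)},1/\sqrt2),\quad\hat s_2=\min(s_{(2)},\psi_2(\hat s_1)),\quad\hat s_3=\min(s_{(3)},\psi_3(\hat s_1,\hat s_2)).$$

In $\mathcal C$, the face $s_3=s_4$ is given by $s_3=\psi_3(s_1,s_2)$. Its edge with $s_2=s_3$ is given by $s_2=\psi_2(s_1)$. This edge ends at the point $o$ where all $s_i$ equal $1/\sqrt2$. We put

$$u_P=\Phi(\hat s_1,\hat s_2,\hat s_3),\qquad Z(P)=\{s_{(1)}>1/\sqrt2\}.$$

**Theorem 5.** *The function $u_P$ is well defined and locally $C^{1,1}$, and it has the following properties.*

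*(i) $(\Delta+\lambda)u_P\ge\lambda\varphi(o)\mathbf 1_{Z(P)}$.*

*(ii) $u_P\lesssim1$, and $u_P\lesssim|s_{(1)}|^{-\delta}$ where $s_{(1)}<0$. Where $s_{(1)}\ge0$ we have $u_P\gtrsim\min(1,s_{(1)}+s_{(2)})^\sigma$.*

*(iii) Adding disks to $P$ does not increase $u_P$.*

*(iv) Suppose $P$ contains the walls of a concave triangle $T$. Then the disks inside $T$ do not affect $u_P$ outside the half-ball over the circle through the vertices of $T$.*

*(v) $u_A=\varphi_A$ for every Apollonian packing $A$.*

*Proof.* For finitely many disks of $P$ and weights $\tau_i\ge0$, (2) shows that $\ell=\sum\tau_is_{D_i}$ satisfies

$$0\le|\nabla\ell|^2\le\ell^2+2\sum\tau_i^2-\Big(\sum\tau_i\Big)^2.\tag{8}$$

Normalize so that these disks are bounded. Then $\ell\to+\infty$ as $y\to\infty$. By connectedness, $\ell\ge\sqrt\gamma$ whenever $\gamma=(\sum\tau_i)^2-2\sum\tau_i^2>0$.

For two disks the sum $s_D+s_{D'}$ is positive, as the formula for $s_D$ shows. For three disks, take as weights the three pairwise sums at the given point. Then (8) gives $Q(Q-1)\ge0$, where $Q$ is the second elementary symmetric function of their $s$-values. By connectedness $Q\ge1$. Hence $\hat s$ is the coordinate triple of a point of $\mathcal C$.

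Suppose that $s_{(3)}<\psi_3(s_{(1)},s_{(2)})$. Take as weights the values $t_i$ at the point of $\mathcal C$ with $(s_1,\dots,s_4)=(s_{(1)},s_{(2)},\psi_3,\psi_3)$. There $\sum t_is_i=2$ and $\gamma=4$, by Descartes' relation $(\sum s_i)^2-2\sum s_i^2=4$. So $\ell\ge2$ excludes $s_{(4)}=s_{(3)}$.

By Lemma 1(iii) and symmetry, $\Phi_i(\hat s)=0$ whenever $\hat s_i$ equals its truncation level. Each smooth piece of $u_P$ therefore has gradient $\sum_{i\le3}\Phi_i(\hat s)\nabla s_{(i)}$. This expression does not depend on how ties are broken. For ties among the first three values this follows from the symmetry of $\Phi$. A tie with the fourth value forces truncation, as just shown. So $u_P$ is locally $C^{1,1}$, and (iii) follows from Lemma 1(i).

We check (i) on each piece. By (2), the Laplacian of $F(s_{(1)},s_{(2)},s_{(3)})$ equals its value for three tangent disks minus $2\sum_{i<j}(I_{ij}-1)F_{ij}$.

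- If nothing is truncated, $F=\Phi$, and Theorem 4 applies.
- If only the third variable is truncated, $F$ is $\varphi(1,b,y)$. For tangent disks $(\Delta+\lambda)F=-y^2\varphi_{aa}\ge0$ by Lemma 1(iii). Moreover $F_{12}=\Phi_{12}+\vartheta t_1t_2/p\le0$ by Theorem 4.
- If the last two are truncated, $F=F(s_1)$. The difference $F-\varphi$ vanishes to first order along the axis $s_2=s_3=s_4$ and is invariant under the rotation of order three about it. Its Laplacian on the axis is therefore $-2y^2\varphi_{aa}\ge0$.
- On $Z(P)$ we have $u_P=\varphi(o)$.

Part (ii) follows from the first bound in (5).

For (iv), let $s_1,s_2,s_3$ belong to the walls. Let $s_0$ belong to the disk whose boundary passes through the vertices. A disk $D\subset T$ with inversive distances $I_1,I_2,I_3\ge1$ from the walls has

$$s_D=\tfrac12(I_1p_{23}+I_2p_{13}+I_3p_{12})+cs_0,\qquad c\ge0 .$$

Where $s_0\ge0$, this is at least $s_1+s_2+s_3$, which exceeds each of $s_1,s_2,s_3$. The same argument, applied to the four interstices of the strip configuration, shows that its first three disks are the nearest ones on $\mathcal C$. This gives (v). □

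**Lemma 4.** *If $Z(P)=\emptyset$, then $P$ is an Apollonian packing.*

*Proof.* If four disks have $s_D\le1/\sqrt2$ at one point, then (8) with unit weights is an equality. So they are mutually tangent, and all four values equal $1/\sqrt2$.

Such a point exists. Start on the hemisphere of any disk. While at most three disks attain $s_{(1)}$, follow a geodesic along which their values stay equal, in a direction in which they do not decrease. The common value has the form $\alpha e^\tau+\beta e^{-\tau}$ and is unbounded. So another disk must join the tie.

Now let three disks of $P$ be mutually tangent, and follow the geodesic $s_1=s_2=s_3$ in either direction. Where the common value reaches $1/\sqrt2$, a fourth disk must have $s_D\le1/\sqrt2$, since otherwise we would enter $Z(P)$. Thus $P$ contains both disks tangent to the three. It therefore contains an Apollonian packing, and that leaves no room for further disks. □

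For a function $v$ on $\mathbb H^3$ put $M_v(y)=y^{\delta-2}\int v(\zeta,y)\,d\zeta$.

**Lemma 5.** *Let $(\Delta+\lambda)v\ge f\ge0$, with $v$ continuous and integrable in $\zeta$, locally uniformly in $y$. Let $M_v$ be bounded and nonnegative for large $y$. Then $M_v$ is nonincreasing, and*

$$M_v(t)\gtrsim\int_{y\ge2t}y^\delta f\,d\mathrm{vol}.$$

*Proof.* Integration in $\zeta$ gives $(y^{3-2\delta}M_v')'\ge y^{-1-\delta}\int f\,d\zeta$. If $M_v'$ were positive somewhere, $M_v$ would be unbounded. Integrating twice yields

$$2\sigma M_v(t)\ge\int_{y\ge t}(1-(t/y)^{2\sigma})\,y^\delta f\,d\mathrm{vol}.\qquad\square$$

**Lemma 6.** *Let $T$ be a concave triangle of perimeter $\ell$ in an Apollonian packing $A$, and let $y\le\ell$. Then*

$$y^{\delta-2}\int_T\varphi_A(\zeta,y)\,d\zeta=\frac\pi\sigma H(T)+O(\ell y^\sigma).$$

*Proof.* The kernel $y^{2\sigma}(|\zeta|^2+y^2)^{-\delta}$ has mass $\pi/\sigma$, of which $O((y/d)^{2\sigma})$ lies beyond distance $d$. Since $\varphi_A$ is bounded, the residual set has measure $O(d^\delta)$ in any disk of radius $d$. So it has measure $O(\ell d^\sigma)$ within distance $d\le\ell$ of $\partial T$. Summing over dyadic $d\in[y,\ell]$ gives an error $O(\ell y^\sigma)$. More distant points contribute $O(\ell^{2-\delta}y^{2\sigma})$. □

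## 4 An associated penalty problem

We replace the bound on the number of disks by a price per disk. For a bounded open set $G$ and a finite packing $P$ put

$$E_\varepsilon(P,G)=\varepsilon^{\delta-2}\big(|G\setminus\textstyle\bigcup P|+\pi\varepsilon^2\,\#\{D\in P:D\subset G\}\big).$$

Let $J(G,\varepsilon)$ be the infimum over packings in $G$. Then $J(tG,t\varepsilon)=t^\delta J(G,\varepsilon)$, and $J$ is countably subadditive under partitions up to null sets. A disk of radius $r$ has $J\le\pi\min(r,\varepsilon)^\delta$.

**Upper bounds.** By (1), $J(T,\cdot)$ is bounded for each concave triangle $T$. A square splits into chains of disks and similar concave triangles whose sizes decrease geometrically. So a square of side $t$ has $J\lesssim t^\delta$.

Suppose that every point of $G$ is within $d$ of $\partial G$, and that for each $t\le d$ the boundary can be covered by $\ell/t$ disks of radius $t$. A Whitney decomposition into squares then gives

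$$J(G,\varepsilon)\lesssim\ell\,d^\sigma\quad\text{for all }\varepsilon.\tag{9}$$

In particular $J(C,\cdot)$ is bounded.

The *region* of three disks is the triangle spanned by their centers, minus the closed disks.

**Lemma 7.** *Let $T$ be a concave triangle with wall radii in $[1,L]$. Let $R$ be the region of three disjoint disks whose centers and radii are within a small $\eta$ of those of the walls. There is $\omega=O_L(\eta^\sigma\log\frac1\eta)$ such that, for all $\varepsilon$ and all finite packings $P$ containing the three disks,*

$$J(R,\varepsilon)\le J(T,\varepsilon)+\omega,\qquad J(T,\varepsilon)\le E_\varepsilon(P,R)+\omega .$$

*Proof.* We convert a packing for $G$ into one for $G'$, where $\{G,G'\}=\{T,R\}$. Keep the disks contained in $G\cap G'$, and fill $G'\setminus\overline G$ by (9) at cost $O(\eta^\sigma)$.

Every other disk $D$ that meets $G\cap G'$ crosses $\partial G\cup\partial G'$. There are $O(1/r)$ such disks with radius in $[r,2r]$. If $D\not\subset G$, it crosses one of the three gaps of $R$ and has radius $O(\eta)$. If $D\subset G$, then reducing its radius by $O(\eta)$ leaves either nothing or a disk in $G\cap G'$, which we keep. In both cases fill the rest of $D\cap G\cap G'$ by (9), at cost $O(r\min(r,\eta)^\sigma)$. Summing over dyadic $r$ gives $\omega$. □

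Put $q(T,\varepsilon)=J(T,\varepsilon)/H(T)$. A *limit triangle* is a concave triangle of an Apollonian packing whose residual set contains $\infty$.

**Lemma 8.** *There are $\kappa<\infty$ and $e_n\to0$ with the following properties.*

*(i) $\limsup_{\varepsilon\to0}q(T,\varepsilon)\le\kappa$ for all concave triangles.*

*(ii) For each $L$, $q(T,e_n)\ge\kappa-o(1)$ uniformly over limit triangles with wall radii in $[1,L]$.*

*Proof.* If $g$ is a Möbius map with $|g'|\in[e^{-\eta}\tau,e^\eta\tau]$ on $T$, then

$$e^{-4\eta}\le q(gT,\tau\varepsilon)/q(T,\varepsilon)\le e^{4\eta}.\tag{10}$$

So $\kappa(T)=\limsup_{\varepsilon\to0} q(T,\varepsilon)$ depends continuously on the shape of $T$. It is uniformly bounded by (1). Let $\kappa=\kappa(T_0)$ be its maximum over the compact set of shapes in which the two smallest walls have radius ratio at most 7.

The disk inscribed in a concave triangle has at least $1/7$ of the radius of the smallest wall, by Descartes' formula. Inserting the chain of disks between the two largest walls therefore splits any $T$ into triangles of the above shapes and a remainder of arbitrarily small measure $H$. Subadditivity proves (i).

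Choose $\varepsilon_k\to0$ with $q(T_0,\varepsilon_k)\to\kappa$. Let $A_0$ be the Apollonian packing that contains the walls of $T_0$. Every triangle $T'\subset T_0$ of $A_0$ belongs to a finite partition of $T_0$ into disks and triangles. By subadditivity and (i), $q(T',\varepsilon_k)\to\kappa$ as well.

Let $T$ be a limit triangle of the packing $gA_0$, and let $\eta>0$. Let $\zeta_*$ be a vertex of $T_0$, and let $\Pi$ be the parabolic symmetry of $A_0$ that fixes $\zeta_*$ and moves points into the cusp of $T_0$. The orbit of $\zeta_*$ is dense in the residual set. So $A_0$ has a symmetry $\gamma$ for which $g\gamma^{-1}\zeta_*$ is as close to $\infty$ as we wish.

The poles of $f_n=\Pi^n\gamma g^{-1}$ converge to this point. Thus, for suitable $\gamma$ and all large $n$, $|f_n'|$ is constant on $T$ up to a factor $e^{\pm\eta}$, and $f_nT$ is a triangle of $A_0$ inside $T_0$. At a fixed point of $T$ we have $|f_n'|\sim c\,n^{-2}$. Every sufficiently small $\tau$ therefore matches some $|f_n'|$ up to a factor $e^{\pm2\eta}$. By (10),

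$$\liminf_kq(T,\varepsilon_k/\tau)\ge e^{-8\eta}\kappa\quad\text{for all small }\tau .$$

One $\tau$ serves any finite set of limit triangles. A diagonal choice, together with the equicontinuity (10), gives (ii). □

**Lemma 9.** *Let $P$ be a packing in $C$ with $E_\varepsilon(P,C)\le\Lambda$, and let $\varepsilon$ be small. With constants depending only on $C$ and $\Lambda$, the following hold.*

*(i) For $t\ge\varepsilon$ there are $O(t^{-\delta})$ disks of radius at least $t$, and their radii sum to $O(t^{-\sigma})$.*

*(ii) The integral of $y^\delta\,d\mathrm{vol}$ over $Z(P)\cap\{\zeta\in C,\ 2\varepsilon\le y\le\operatorname{dist}(\zeta,\partial C)\}$ is $O(1)$.*

*(iii) $E_\varepsilon(P,C)\gtrsim1$.*

*Proof.* Take a large disk $B\supset\overline C$. Enlarge $P$ to $\tilde P$ by adding the exterior of $B$ and a packing of $B\setminus\overline C$ of bounded cost. Put $u=u_{\tilde P}$ and $M=M_u(\varepsilon)$. By Theorem 5(ii), Lemma 5 applies to $u$.

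Consider a disk with radius in $[r,2r]$, where $r\ge\varepsilon$ is small. At height $2r$ above its concentric half we have $s_{(1)}\ge0$ and $s_{(2)}\gtrsim1$, so $u\gtrsim1$. By monotonicity there are $O((1+M)r^{-\delta})$ such disks.

By Theorem 5(ii), the integral of $u(\cdot,\varepsilon)$ over a disk of radius $r$ is $O(\varepsilon r)$. Over the exterior of $B$ it is $O(\varepsilon)$. Splitting the disks at radius $K\varepsilon$ gives

$$M\lesssim1+\varepsilon^\sigma\sum r\lesssim K+(1+M)K^{-\sigma}.$$

For large $K$ this bounds $M$, which proves (i). On the set in (ii) the added disks have $s_D\ge1$, so (ii) follows from Lemma 5.

For (iii), there is $r_0>0$ such that every packing in $C$ leaves uncovered a point $\zeta_0$ with $B_0=B(\zeta_0,r_0)\subset C$. Otherwise every compact connected subset of a component of $C$ would lie in a disk inside that component, and every component would be a disk.

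Define $h(\sinh\tau)=e^{-\sigma\tau}/\cosh\tau$. Then $h(-s_{B_0})$ is annihilated by $\Delta+\lambda$. Fix $K_1>\sup u_P$. Let $v=(u_P-K_1h(-s_{B_0}))^+$ where $s_{B_0}<0$, and $v=0$ elsewhere. This is a subsolution.

For $|\zeta-\zeta_0|\le cy^2$ we have $s_{(1)}\gtrsim y$. Hence $u_P\gtrsim y^\sigma$ there, whereas $h(-s_{B_0})\lesssim y^\delta$. So $M_v(y_0)\gtrsim1$ for a fixed small $y_0$. By Lemma 5 and (i),

$$1\lesssim M_v(\varepsilon)\lesssim K\,E_\varepsilon(P,C)+K^{-\sigma}.$$

Taking $K$ large proves (iii). □

**Cells.** Fix $L>1$, $\theta\in(0,1)$ and a small $\eta>0$. For $t>0$ let $P^t$ consist of the disks of $P$ with radius at least $t$. A *cell* is the region $R$ of three disks of $P^t$ such that:

- $R$ meets no disk of $P^t$;
- the centers and radii are within $\eta t$ of those of the walls of a limit triangle $T_R$ with wall radii in $[t,Lt]$;
- $|u_P-\varphi_A|\le\eta$ on $R\times\{\theta t\}$, where $A$ is the packing of $T_R$.

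Distinct cells are disjoint. Indeed, they are components of the complement of the closed disks of $P^t$, cut along the gaps of length $O(\eta t)$. Put

$$\mathcal B(\zeta_0,t,K)=\{|\zeta-\zeta_0|\le Kt,\ t/K\le y\le Kt\}.$$

**Lemma 10.** *There are $K$ and $v_0>0$, depending on $L,\theta,\eta$, with the following property. Let $\zeta_0$ lie in no disk of $P^t$ and at distance more than $20t$ from all disks of radius greater than $Lt$. If $\mathrm{vol}(Z(P)\cap\mathcal B(\zeta_0,t,K))<v_0$, then $\zeta_0$ lies in the closure of a cell.*

*Proof.* Suppose not. Normalize $t=1$ and $\zeta_0=0$, and take counterexamples with $K\to\infty$ and $v_0\to0$. All $s_D$ are nonnegative at $(0,1)$. So a subsequence converges, disk by disk, to a family $A$ of disks and half-planes, and the $s_{(i)}$ converge locally uniformly. Then $Z(A)=\emptyset$. By Lemma 4, $A$ is Apollonian, with $\infty$ in its residual set. Also $u_P\to\varphi_A$ locally uniformly.

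Let $A'\subset A$ consist of the limits of disks of $P^1$. It contains all disks of radius greater than 1 and none of radius less than 1.

A concave triangle lies in the convex hull of its vertices. So its points are within $14r$ of its largest wall, where $r$ is its inscribed radius. Hence every triangle of $A$ with $r\le1$ that comes within distance 4 of $0$ has wall radii at most $L$.

Take $D\in A\setminus A'$ near $0$ and a tiny triangle with wall $D$. As long as some wall is not in $A'$, we enlarge the triangle as follows. Let the curvatures be $0<k_1\le k_2\le k_3$, with the third wall not in $A'$. The other disk tangent to all three walls has curvature

$$k'=k_1+k_2+k_3-2\sqrt{k_1k_2+k_1k_3+k_2k_3}.$$

As $k'\ge0$, we have $\sqrt{k_3}\ge\sqrt{k_1}+\sqrt{k_2}$, and hence $k_3>k_1+k_2+k'$. So the disks with curvatures $k_1,k_2,k'$ enclose a concave triangle whose inscribed disk is the old third wall. It contains the old triangle and again has $r\le1$.

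The triangles increase and stay bounded, so the process stops. It ends with a triangle that contains $D$, contains no disk of $A'$, and has walls in $A'$ of radius at most $L$.

Thus a neighborhood of $0$ is covered by disks of $A'$ and the closures of finitely many such triangles. For late terms of the sequence the corresponding regions are cells. Together with the disks of $P^1$, their closures still cover a neighborhood of $0$. This is a contradiction. □

**Theorem 6.** *For every container, $J(C)=\lim_{\varepsilon\to0}J(C,\varepsilon)$ exists and is positive and finite. For a concave triangle, $J(T)=\kappa H(T)$. If $\varepsilon_j\to0$ and packings $P_j$ in $T$ satisfy $E_{\varepsilon_j}(P_j,T)\to J(T)$, then they converge disk by disk to the Apollonian packing of $T$.*

*Proof.* Let $P_j$ be packings in $C$ with bounded costs $E_j=E_{\varepsilon_j}(P_j,C)$, where $\varepsilon_j\to0$.

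*Choice of scale.* Thin out the sequence $e_n$ so that the intervals $[1/(ne_n),\,n/e_n]$ are disjoint and lie above 2. Let $k_j\to\infty$ slowly. By Lemma 9(ii) there is $n=n_j\in[k_j,2k_j]$ such that, with $t=t_j=\varepsilon_j/e_n\to0$, the heights in $[t/n,nt]$ contribute $o(1)$ to the integral in that lemma.

Fix $\theta$, $L$ and $\eta$. Consider the cells at scale $t$ that are contained in $C$, and put $S_j=\sum_RH(T_R)$. By Lemma 9(i) there are $O_L(t^{-\delta})$ cells, and their perimeters sum to $O(t^{-\sigma})$.

Call a square of the grid of mesh $t$ *bad* if it contains a point of $C$ that lies neither in a disk of $P_j^t$ nor in the closure of such a cell. Apply Lemma 10, with $K\ge10L$. A bad square is of one of three kinds.

- It is within $2Kt$ of $\partial C$. There are $O(K/t)$ such squares.
- It is within $20t$ of the boundary of a disk of radius greater than $Lt$. There are $O(L^{-\sigma}t^{-\delta})$ such squares, by Lemma 9(i).
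- The box over one of its points meets $Z(P_j)$ in volume at least $v_0$. There are $o(t^{-\delta})$ such squares, by the choice of $t$.

So the number of bad squares is $(O(L^{-\sigma})+o(1))\,t^{-\delta}$.

*Existence of the limit.* Since $\varepsilon_j/t=e_{n_j}$, Lemmas 7 and 8(ii) give

$$E_j\ge\sum_RE_{\varepsilon_j}(P_j,R)\ge\kappa S_j-O_L(\omega)-o(1).\tag{11}$$

Now keep $j$ fixed and let a new parameter $\varepsilon$ tend to $0$. Partition $C$ into the disks of $P_j^t$, the cells, and the remaining parts of the bad squares. The disks contribute nothing in the limit. For the cells use Lemmas 7 and 8(i). For the rest use (9), noting that each square meets boundedly many disks of $P_j^t$ and gaps of cells. We obtain

$$\limsup_{\varepsilon\to0}J(C,\varepsilon)\le\kappa S_j+O_L(\omega)+O(L^{-\sigma})+o(1).\tag{12}$$

Combine (11) and (12), and let $j\to\infty$, then $\eta\to0$, then $L\to\infty$. This gives $\limsup_{\varepsilon\to0} J(C,\varepsilon)\le\liminf_j E_j$. So the limit exists. It is finite by (9) and positive by Lemma 9(iii). In particular $\kappa>0$.

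*Concave triangles.* Let $C=T$, and let $A$ be the Apollonian packing that contains its walls. Let $P_j^*$ consist of $P_j$ and the disks of $A$ outside $T$. By Theorem 5(iv) and (v), $v=u_{P_j^*}-\varphi_A$ vanishes outside a half-ball. Its base is covered by $\overline T$ and the walls. Put

$$d_j=\int_{Z(P_j^*)\cap\{y\ge2\theta t\}}y^\delta\,d\mathrm{vol}.$$

Lemma 5 gives $M_v(\theta t)\ge c\,d_j$ with $c>0$. The walls contribute $o(1)$ to $M_v(\theta t)$. Theorem 5(iii) and Lemma 6 now yield

$$\tfrac\pi\sigma H(T)+c\,d_j\le(\theta t)^{\delta-2}\int_Tu_{P_j}(\zeta,\theta t)\,d\zeta+o(1).$$

We split the right-hand side into three parts.

- The disks of $P_j^t$ contribute $O(\theta^\sigma)$, by Theorem 5(ii) and Lemma 9(i).
- The bad squares contribute $O(\theta^{\delta-2}L^{-\sigma})+o(1)$.
- The cells contribute at most $\frac\pi\sigma S_j+O(\theta^\sigma)+O_{L,\theta}(\eta)$, by their definition and Lemma 6.

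Insert the resulting lower bound for $S_j$ in (11). Let $j\to\infty$, $\eta\to0$, $L\to\infty$ and $\theta\to0$, in this order. For every compact $\mathcal Q\subset\mathbb H^3$ we find, with some $c'>0$,

$$\liminf_j\Big(E_j-c'\!\int_{Z(P_j^*)\cap\mathcal Q}y^\delta\,d\mathrm{vol}\Big)\ge\kappa H(T).$$

Together with Lemma 8(i) this proves $J(T)=\kappa H(T)$.

If $E_j\to J(T)$, these integrals tend to zero. Every subsequential limit of the $P_j^*$ then has empty $Z$ and contains the three walls. By Lemma 4 it equals $A$. □

*Proof of Theorems 1 and 3.* Put $\tau=\pi\varepsilon^2$. The concave function $\min_N(W_N+\tau N)$ is asymptotic to $J(C)(\tau/\pi)^{1-\delta/2}$ as $\tau\to0$. Each minimizer $N(\tau)$ is a supergradient. Comparing difference quotients gives

$$N(\tau)\sim\frac{2-\delta}{2\pi}J(C)\varepsilon^{-\delta},\qquad W_{N(\tau)}\sim\frac\delta2J(C)\varepsilon^{2-\delta}.$$

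Since $W_N$ is monotone, it follows that

$$W_N(C)\sim\frac\delta2\Big(\frac{2-\delta}{2\pi}\Big)^{2/\delta-1}J(C)^{2/\delta}N^{1-2/\delta}.$$

Define $\varepsilon_N$ by $N=\frac{2-\delta}{2\pi}J(C)\varepsilon_N^{-\delta}$. Packings of at most $N$ disks with uncovered area $(1+o(1))W_N$ then have $E_{\varepsilon_N}\to J(C)$. Theorem 6 yields the remaining assertions. □

*Proof of Theorem 2.* Lemma 9 applies with $\varepsilon=\varepsilon_N\asymp N^{-1/\delta}$. By Lemma 4 and compactness, as in Lemma 10, there are $K$ and $v_0>0$ with the following property. If a disk with center $\zeta_0$ and radius $r$ is not $\eta$-Apollonian, then $\mathcal B(\zeta_0,r,K)$ meets $Z(P)$ in volume at least $v_0$.

These boxes have bounded overlap. So Lemma 9(ii) bounds the sum of $r^\delta$ over such disks with $r\ge2K\varepsilon$ and $\operatorname{dist}(\zeta_0,\partial C)\ge2Kr$. The smaller disks contribute $O(N\varepsilon^\delta)=O(1)$. The disks near $\partial C$ contribute $O(r^\sigma)$ at each dyadic scale $r$. This proves the first assertion.

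Order the radii decreasingly. By Lemma 9(i), $r_k\lesssim k^{-1/\delta}$. For a large fixed integer $m$ and $mk\le N$, Theorem 1 gives

$$\pi\sum_{k<i\le mk}r_i^2\ge W_k-W_N-\pi\sum_{i>mk}r_i^2\gtrsim k^{1-2/\delta}.$$

Hence $\sum_{k<i\le mk}r_i^\delta\gtrsim1$. Summing over $k=1,m,m^2,\dots$ proves the second assertion. □

## 5 Final remarks

By (1) and Theorem 3, the ratio of the greedy to the optimal uncovered area in a concave triangle converges to a constant that does not depend on the triangle. We have not shown that this constant is 1. The smallest disks contribute at leading order, and our argument does not determine their arrangement.

Theorems 1 and 2 apply to straight triangles and to nonconvex containers with piecewise smooth boundary. The identification of the limit with the greedy packing uses that the walls are disjoint, mutually tangent disks. It does not cover straight triangles, and Melissen's conjecture is not settled here.
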